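# SHARP COHERENCE THRESHOLDS FOR SPARSE DECOMPOSITIONS ON WEAKLY RANDOM SUPPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a dictionary of $K$ unit vectors with coherence $M$, Basis Pursuit recovers every representation with fewer than $(1+1/M)/2$ atoms. We prove that a little randomness in the choice of atoms squares this bound, up to a logarithm, with no other assumption on the dictionary or the coefficients. For example, let an adaptive adversary repeatedly offer three new atoms, one of which is kept at random. If $kM^2\log(eK/k)\le c$ for a suitable absolute constant $c>0$, then with probability at least $1-e^{-c/M}$ every signal built on the $k$ kept atoms is recovered. When the total chance given to each atom tends to zero and $kM\to\infty$, we find the best constant in this sparsity condition. It is $\log 2-1/2$ for adaptive draws and $1/2$ for independent draws. Both values are attained in every real union of a growing number of perfectly incoherent bases.

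## 1. INTRODUCTION

Let $\mathbf D=[g_1,\dots,g_K]$ be a **dictionary** of unit vectors (atoms) in $\mathbb R^N$ or $\mathbb C^N$, with **coherence** $M=\max_{i\ne j}|\langle g_i,g_j\rangle|>0$. To decompose a signal $y$, Basis Pursuit (BP) [1] solves

$$\text{minimize}\quad\|\alpha\|_1\quad\text{subject to } y=\mathbf D\alpha. \tag{1}$$

Following work on pairs of bases [2, 3], Gribonval and Nielsen [4] and Donoho and Elad [5] showed that BP recovers every representation with

$$k<\tfrac12(1+1/M) \tag{2}$$

atoms, in any dictionary. The order $1/M$ cannot be improved in general, and it is $O(\sqrt N)$ once $K\ge2N$. This is the square-root bottleneck.

For random signals one can go further. Candès and Romberg [6] did so for two bases. Tropp [7] treated general dictionaries, with a uniformly random support and random signs, under conditions of the form

$$kM^2\log K\le c,\qquad k\|\mathbf D\|^2\le cK; \tag{3}$$

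see also [8]. Coherence alone gives only $\|\mathbf D\|^2\le1+(K-1)M$, which brings (3) back to the order of (2). Later work allows part of the support to be fixed [9], or unequal selection probabilities [10]. For randomly subsampled unitary matrices with small entries, arbitrary coefficients on a random support of linear size are covered by [11].

Exact thresholds are known for Gaussian dictionaries. At high redundancy, typical signals are recovered up to $k\sim N/(2\log(K/N))$ [12]. The Gaussian threshold was observed numerically for deterministic frames [13]. At bounded redundancy, universality results cover strongly convex estimators [14] and BP in structured frames, including a fixed number of mutually unbiased bases [15].

Here we ask what coherence *alone* guarantees beyond (2). We assume nothing about the norm, tightness or redundancy of $\mathbf D$. The support may be steered by an adversary, and the coefficients may be chosen after the support is known. We obtain a guarantee of order $1/M^2$ up to a logarithm, and determine its exact asymptotic constants when the chance given to each atom tends to zero.

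Section 2 defines the model and Section 3 states the results. Section 4 proves the guarantees for arbitrary dictionaries. Section 5 proves their sharpness for unions of bases.

## 2. NOTATIONS

Logarithms are natural, and $h_S$ is the restriction of $h$ to $S$. The letters $C,c$ denote positive constants, and $C_\eta,c_\eta$ may also depend on $\eta$. As in [4], define

$$P_1(S,\mathbf D):=\max_{h\in\mathcal K}\|h_S\|_1,\qquad \mathcal K:=\{h\in\mathrm{Ker}(\mathbf D):\|h\|_1\le1\}.$$

By [4, Lemma 1], if $P_1(S,\mathbf D)<1/2$, then every $\alpha$ supported in $S$ is the unique solution of (1) for $y=\mathbf D\alpha$. If $P_1(S,\mathbf D)>1/2$, some such $\alpha$ is not a solution.

Put $W:=\mathbf D^*\mathbf D-I$. Its entries have modulus at most $M$, and

$$h=-Wh,\qquad \|h\|_\infty\le M\qquad(h\in\mathcal K). \tag{4}$$

A **selection** is a random sequence $J_1,\dots,J_k$ in $\{1,\dots,K\}$, with repetitions allowed. Its support is $S=\{J_1,\dots,J_k\}$. Write

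$$\nu_s(j):=\mathbb P(J_s=j\mid J_1,\dots,J_{s-1}).$$

For $0<p\le1$, the selection is **$p$-diffuse** if, almost surely,

$$\sum_{s=1}^k\nu_s(j)\le p\quad\text{for every } j. \tag{5}$$

This implies $k\le pK$. The model is related to the smoothed adaptive adversaries of online learning [16], but it has no fixed reference distribution. Two examples are:

- independent draws from any law whose probabilities are at most $p/k$;
- an adversary who sees the past and offers $m$ atoms never offered before, one of which is drawn uniformly. Here $p=1/m$.

## 3. MAIN RESULTS

Theorems 1 and 2 hold for real and complex dictionaries.

**Theorem 1** *For each $p<1/2$ there is $c(p)>0$ with the following property. For any dictionary and any $p$-diffuse selection such that*

$$kM^2\log(eK/k)\le c(p), \tag{6}$$

*we have $P_1(S,\mathbf D)<1/2$ with probability at least $1-e^{-c(p)/M}$. On this event, BP recovers every $\alpha$ supported in $S$. Lebesgue-almost every such $\alpha$ is also the unique sparsest representation of $\mathbf D\alpha$.*

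If $K=O(N)$ and $M=O(N^{-1/2})$, condition (6) allows $k$ proportional to $N$.

The restriction $p<1/2$ is necessary. For spikes and sines with $N=n^2$, the Dirac comb gives a kernel vector with $2n$ nonzero entries of equal modulus [2]. Offering these atoms in pairs forces $P_1\ge1/2$ at $k=n=1/M$.

To state the sharp result, we define a function $Q(x)>0$ for $x>0$ in two cases:

$$\text{(a)}\quad \log(1+Q)-\frac{Q}{1+Q}=x,\qquad\qquad\text{(b)}\quad Q=\sqrt{2x}. \tag{7}$$

**Theorem 2** *Consider any sequence of dictionaries and $p$-diffuse selections with*

$$p\to0,\qquad kM\to\infty,\qquad kM^2\log(K/k)\to x\in(0,\infty).$$

*Then*

$$\mathbb E\Big(P_1(S,\mathbf D)-\frac{Q(x)}{1+Q(x)}\Big)_+\longrightarrow0, \tag{8}$$

*with $Q$ given by (7a). If $J_1,\dots,J_k$ are independent, (8) holds with $Q$ given by (7b).*

Thus, with probability tending to one, BP recovers every signal on $S$ if

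$$x<\log2-\tfrac12\approx0.193\quad\text{(adaptive draws)},\qquad x<\tfrac12\quad\text{(independent draws)}. \tag{9}$$

The second condition is the Gaussian threshold of [12], with $1/M^2$ in place of the dimension.

A union of orthonormal bases is **perfectly incoherent** if $M=N^{-1/2}$. When $N$ is a power of $4$, such unions exist in $\mathbb R^N$ with any number $2\le L\le N/2+1$ of bases [17].

**Theorem 3** *Consider any sequence of perfectly incoherent unions of $L$ orthonormal bases of $\mathbb R^N$, with $L\to\infty$ and $(k\log L)/N\to x\in(0,\infty)$. Then*

$$P_1(S,\mathbf D)\longrightarrow\frac{Q(x)}{1+Q(x)}\quad\text{in probability}$$

*(a) for suitable $p$-diffuse selections with $p\to0$, with $Q$ given by (7a);*

*(b) for independent uniform draws, with $Q$ given by (7b).*

*In particular, neither constant in (9) can be increased.*

The proofs of Theorems 2 and 3 use the same deterministic weights. Given $\lambda>0$, put $q_0=0$ and

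$$\phi_s=\begin{cases}1+q_{s-1}&\text{in case (a)},\\1&\text{in case (b)},\end{cases}\qquad \Phi_s^2=\sum_{r\le s}\phi_r^2,\qquad q_s=\lambda\Phi_s. \tag{10}$$

They satisfy

$$q_k\to Q(x)\quad\text{whenever }\lambda\to0\text{ and }k\lambda^2\to2x. \tag{11}$$

This is immediate in case (b). In case (a) we have $q_s^2-q_{s-1}^2=\lambda^2(1+q_{s-1})^2$, so $1+q_s\le(1+\lambda)(1+q_{s-1})$. The integral of $2q/(1+q)^2$ over $[q_{s-1},q_s]$ therefore lies between $\lambda^2/(1+\lambda)^2$ and $\lambda^2$. Summing over $s$ gives (11).

## 4. ARBITRARY DICTIONARIES

We work over $\mathbb C$, which also covers the real case. The starting point is Maurey's empirical method (see [18]), applied to (4).

Let $\mathcal Z_\ell$ be the set of sums of at most $\ell$ vectors of the form $\pm e_j$ or $\pm\mathrm i e_j$. For $1\le\ell\le K$,

$$|\mathcal Z_\ell|\le\binom{4K+\ell}{\ell}\le(5eK/\ell)^\ell.$$

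Put $\mathcal V_\ell:=-(2/\ell)W\mathcal Z_\ell$.

**Lemma 1** *For each $h\in\mathcal K$ there is a random $\hat h\in\mathcal V_\ell$ such that, for all $j$ and $y>0$,*

$$\mathbb P(|\hat h_j-h_j|\ge y)\le4\exp\big(-\ell y^2/(16M^2)\big).$$

*Proof.* The vector $h$ is a convex combination of $0$ and the vectors $\pm2e_j,\pm2\mathrm ie_j$. Average $\ell$ independent samples from this combination and apply $-W$. By (4), coordinate $j$ of the result is an average of independent variables with mean $h_j$ and modulus at most $2M$. Apply Hoeffding's inequality to the real and imaginary parts. ∎

The next lemma adapts the margin argument of Schapire, Freund, Bartlett and Lee [19], with a different sample size at each amplitude.

**Lemma 2** *Let $0<\eta,\delta<1$ and $t:=M\sqrt{k\log(eK/k)}$. For a $p$-diffuse selection, with probability at least $1-\delta$, all $h\in\mathcal K$ and $Y\ge1$ satisfy*

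$$\sum_{s=1}^k\Big(|h_{J_s}|-\frac{Yt}{k}\Big)_+\le(1+\eta)^4p+C_\eta\Big(tY^{-1/3}+M\log\frac e\delta\Big). \tag{12}$$

*Proof.* Put $\rho=1+\eta$, $\Lambda=\log(eK/k)$ and $\theta_i=\rho^it/k$ for $i\in\mathbb Z$. By (4) we may assume $\theta_0\le M$. Let $i_1$ be the last index with $\theta_{i_1}\le M$. For $0\le i\le i_1$ set

$$\ell_i=\lceil k\rho^{-3i/2}/\Lambda\rceil.$$

The number inside the ceiling is at least $1$, because $\theta_i\le M$. Hence

$$\log|\mathcal V_{\ell_i}|\le\frac{2k\rho^{-3i/2}}{\Lambda}\Big(\Lambda+\log(5\Lambda)+\frac{3i}2\log\rho\Big)\le Ck\rho^{-4i/3}.$$

Write $\nu=\sum_s\nu_s$. For a fixed set $A$, successive conditioning gives

$$\mathbb E\exp\big(\eta\,\#\{s:J_s\in A\}-(e^\eta-1)\nu(A)\big)\le1.$$

We have $e^\eta-1\le\eta\rho$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\#\{s:J_s\in A\}\le\rho\,\nu(A)+\frac1\eta\log\frac{2^{i_1-i+1}|\mathcal V_{\ell_i}|}{\delta} \tag{13}$$

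for all $0\le i\le i_1$ and all sets $A=\{j:|\hat h_j|>\theta_{i-1}\}$ with $\hat h\in\mathcal V_{\ell_i}$.

Fix such an outcome and any $h\in\mathcal K$. Let

$$n(\theta)=\#\{s:|h_{J_s}|>\theta\},\qquad m(\theta)=\#\{j:|h_j|>\theta\}.$$

Draw $\hat h$ as in Lemma 1. Each index with $|h_j|>\theta_i$ belongs to $A$, and each index with $|h_j|\le\theta_{i-2}$ does not, except with probability at most $4\exp(-c_\eta\rho^{i/2})$. Now average (13) over $\hat h$. By (5), and since $\nu$ has total mass $k$,

$$n(\theta_i)\le\rho p\,m(\theta_{i-2})+C_\eta\big(k\rho^{-4i/3}+i_1-i+\log(e/\delta)\big).$$

Choose $i_0$ with $\rho^{i_0}\le Y<\rho^{i_0+1}$. The left side of (12) is at most $\sum_{i=i_0}^{i_1}\eta\theta_i\,n(\theta_i)$. Moreover,

$$\sum_i\eta\theta_i\,m(\theta_{i-2})\le\rho^3\int_0^\infty m(\theta)\,d\theta\le\rho^3.$$

The remaining terms sum to at most $C_\eta(t\rho^{-i_0/3}+M\log(e/\delta))$. ∎

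*Proof of Theorem 1.* Choose $\eta$ with $(1+\eta)^4p<1/2$. Apply Lemma 2 with $Y=1$ and $\delta=e^{-c/M}$, where $c=c(p)$. Since $M\le t\le\sqrt c$,

$$P_1(S,\mathbf D)\le(1+\eta)^4p+C_\eta(\sqrt c+c),$$

which is less than $1/2$ for small $c$.

On this event the atoms of $S$ are linearly independent. No other atom $g_j$ lies in their span: otherwise a nonzero kernel vector supported in $S\cup\{j\}$ would satisfy $|h_j|\le M\|h_S\|_1$, giving $P_1\ge1/2$. Hence the span of any other set of at most $|S|$ atoms meets their span in a proper subspace. The finitely many such subspaces have measure zero, which proves the last assertion. (This last argument is standard; compare [7].) ∎

For the sharp constants, we condition on a short description of the worst kernel vector and then test that vector against a martingale.

*Proof of Theorem 2.* Put $\Lambda=\log(K/k)$. Then $\Lambda\to\infty$, $k/\Lambda\to\infty$ and $M\to0$. Let $h\in\mathcal K$ be a function of the selection that maximizes $\|h_S\|_1-Q(x)\|h_{S^c}\|_1$. The maximum equals $((1+Q)P_1-Q)_+$, so it suffices to prove

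$$\limsup\ \mathbb E\big(\|h_S\|_1-Q(x)\|h_{S^c}\|_1\big)\le0. \tag{14}$$

Fix $\eta\in(0,1)$. Constants may depend on $x$, and $o(1)$ is taken at fixed $\eta$.

*Step 1: small subsets carry little mass.* For any random $B\subset S$,

$$\mathbb E|B|=o(k)\quad\Longrightarrow\quad\mathbb E\|h_B\|_1\to0. \tag{15}$$

Indeed, $\|h_B\|_1$ is at most $|B|Yt/k$ plus the left side of (12), and $t$ is bounded. So $\limsup\mathbb E\|h_B\|_1\le\delta+CY^{-1/3}$ for all $\delta$ and $Y$.

*Step 2: a short description of $h$.* Apply Lemma 1 with $\ell=\lceil k/\Lambda\rceil$. It gives $\mathbb P(|\hat h_j-h_j|\ge y/k)\le4e^{-cy^2}$, where the probability is over $\hat h$ only. Round $(k/\Lambda)(h-\hat h)$ to a nearest vector $u\in\mathbb Z[\mathrm i]^K$. The mean of $\sum_j(|\mathrm{Re}\,u_j|+|\mathrm{Im}\,u_j|)$ is at most $CKe^{-c\Lambda^2}$, which is eventually at most $\ell$. Thus $u\in\mathcal Z_\ell$ for some outcome.

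For that outcome, $v'=\hat h+(\Lambda/k)u$ satisfies $\|h-v'\|_\infty\le\Lambda/k$. It belongs to a fixed set of at most $|\mathcal Z_\ell|^2\le e^{Ck}$ vectors. Choose $v'$ as a function of $h$. Let $v$ keep the entries of $v'$ with modulus greater than $2\Lambda/k$, and put $f=h-v$. Then

$$|f_j|\le\min(|h_j|,3\Lambda/k),$$

and $f=h$ outside at most $k/\Lambda$ coordinates.

If $J_s$ has not been drawn before, let $a_s$ be $f_{J_s}$ with its real and imaginary parts rounded toward zero on the grid $(\eta/k)\mathbb Z$. Otherwise let $a_s=0$. Write

$$f=\sum_sa_se_{J_s}+f'.$$

Then $\sum_s|a_s|\le1$ and $|f'_j|\le|f_j|$. Using (15),

$$\|f'\|_1\le\|h_{S^c}\|_1+2\eta,\qquad \mathbb E\sum_s|a_s|\ge\mathbb E\|h_S\|_1-2\eta-o(1). \tag{16}$$

There are at most $2^{4k+2k/\eta}$ possible sequences $(a_s)$. So the description $T=(v,a_1,\dots,a_k)$ takes at most $e^{C_\eta k}$ values.

*Step 3: conditioning on the description.* Let $\mathcal G_s$ be the $\sigma$-field generated by $T,J_1,\dots,J_s$, and put $\pi_s(j)=\mathbb P(J_s=j\mid\mathcal G_{s-1})$. By the chain rule,

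$$\sum_s\mathbb E\log\frac{\pi_s(J_s)}{\nu_s(J_s)}$$

equals the entropy of $T$, which is at most $C_\eta k$. The negative part of each logarithm has mean at most $1$. Hence, for $A>1$,

$$\sum_s\mathbb P\big(\pi_s(J_s)>A\,\nu_s(J_s)\big)\le C_\eta k/\log A. \tag{17}$$

*Step 4: the test vector.* Take the weights (10) with $\lambda=(1+\eta)^2M\sqrt{2\Lambda}$. By (11) they are bounded, and $q_k\to Q((1+\eta)^4x)$. Let $\sigma_s=a_s/|a_s|$, with $\sigma_s=0$ if $a_s=0$. Define

$$R_s=\{j:\pi_s(j)\le p^{-1/2}\nu_s(j)\},$$

$$w_s=\sum_{r\le s}\phi_r\sigma_r\Big(\mathbf 1_{\{J_r\in R_r\}}e_{J_r}-\sum_{j\in R_r}\pi_r(j)e_j\Big),\qquad z_s=Ww_s.$$

Both $w_s$ and $z_s$ are $(\mathcal G_s)$-martingales starting at zero. By (4), $\langle w_k,h\rangle=-\langle z_k,h\rangle$. Since $v$ is $\mathcal G_0$-measurable, it contributes nothing to the mean of either side. Therefore

$$\mathbb E\langle w_k,f\rangle=-\mathbb E\langle z_k,f\rangle. \tag{18}$$

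We bound the left side from below. Rounding toward zero gives $\mathrm{Re}(\bar\sigma_sf_{J_s})\ge|a_s|$. By (17) and (15), the times with $J_s\notin R_s$ contribute $o(1)$ to $\mathbb E\sum_s|a_s|$. By (5), the centering terms contribute at most

$$Cp^{-1/2}\sum_j|f_j|\sum_s\nu_s(j)\le C\sqrt p.$$

Thus

$$\mathrm{Re}\,\mathbb E\langle w_k,f\rangle\ge\mathbb E\sum_s\phi_s|a_s|-o(1). \tag{19}$$

*Step 5: the size of $z_s$.* For $|\omega|=1$, the $r$-th increment of $\mathrm{Re}(\bar\omega z_r(j))$ lies, given the past, in an interval of length $2M\phi_r$. Choose $C_\eta$ directions $\omega$ such that $|z|\le(1+\eta)\max_\omega\mathrm{Re}(\bar\omega z)$ for all $z\in\mathbb C$. The maximal Azuma–Hoeffding inequality gives, for $s\ge1$ and $y\ge1$,

$$\mathbb P\Big(\max_{r\le s}|z_r(j)|\ge yq_s\Big)\le C_\eta e^{-(1+\eta)\Lambda y^2}.$$

Split $\{1,\dots,k\}$ into $O(1/\eta)$ intervals on which $q_s$ varies by at most $\eta$, and apply this bound at their right endpoints. We obtain random variables $E_j\ge0$ such that

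$$|z_s(j)|\le q_s+\eta+E_j\ \text{ for all } s,j,\qquad \frac\Lambda k\sum_j\mathbb EE_j\le C_\eta\Lambda e^{-\eta\Lambda}\to0. \tag{20}$$

In particular, the $E_j$ are negligible when paired with a vector whose entries are $O(\Lambda/k)$. This applies to $f'$ and to $\sum_sa_se_{J_s}$.

The vector $a_se_{J_s}$ is $\mathcal G_s$-measurable, so $z_k$ may be replaced by $z_s$ in $\mathbb E\langle z_k,a_se_{J_s}\rangle$. Also $\|z_s-z_{s-1}\|_\infty\le CM$. Combining (16), (18), (19) and (20), we get

$$\mathbb E\sum_s\phi_s|a_s|\le\mathbb E\sum_s|a_s|\,|z_{s-1}(J_s)|+q_k\,\mathbb E\|h_{S^c}\|_1+C\eta+o(1). \tag{21}$$

*Step 6: the two cases.* In case (a), (20) bounds the first term on the right of (21) by $\mathbb E\sum_sq_{s-1}|a_s|+\eta+o(1)$. Recall that $\phi_s-q_{s-1}=1$.

In case (b), $\phi_s=1$ and the laws $\nu_s$ are deterministic. Since $\mathbb E|z_s(j)|^2\le kM^2$,

$$\mathbb P\big(|z_{s-1}(J_s)|>\eta\big)\le\mathbb P\big(\pi_s(J_s)>A\nu_s(J_s)\big)+AkM^2/\eta^2.$$

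Take $A=\sqrt\Lambda$. By (17), the expected number of times with $|z_{s-1}(J_s)|>\eta$ is $o(k)$. By (15) and (20), the first term on the right of (21) is then at most $\eta+o(1)$.

In both cases, (16) and (21) yield

$$\mathbb E\|h_S\|_1\le Q\big((1+\eta)^4x\big)\,\mathbb E\|h_{S^c}\|_1+C\eta+o(1).$$

Letting $\eta\to0$ proves (14). ∎

## 5. UNIONS OF BASES

We now assume the hypotheses of Theorem 3, so $K=LN$ and $\mathbf D\mathbf D^T=LI$. For each basis, the matrices $g_jg_j^T-I/N$ span a space of dimension $N-1$. These spaces of traceless symmetric matrices are mutually orthogonal, which gives $L\le N/2+1$. It follows that $kM\to\infty$ and $\log(K/k)\sim\log L$. Theorem 2 therefore supplies the upper bounds, and it remains to construct kernel vectors.

Fix $\eta\in(0,1/4)$ and put

$$\varepsilon=L^{-\eta},\qquad\lambda^2=\frac{2(1-3\eta)\log L}{N},\qquad\|y\|_{\mathbf D}=\min\{\|\alpha\|_1:\mathbf D\alpha=y\}.$$

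Perfect incoherence makes every well-spread weighting of the atoms nearly a tight frame. Precisely, let $0\le a_j\le2\varepsilon/N$, $\mu=\sum_ja_j$ and $A=N\sum_ja_jg_jg_j^T$. Then, in Frobenius norm,

$$\|A-\mu I\|_F^2=N^2\sum_{i,j}a_ia_j\langle g_i,g_j\rangle^2-N\mu^2\le N^2\sum_ja_j^2\le2N\varepsilon\mu. \tag{22}$$

The next lemma gives a representation of small $\ell^1$ norm for a martingale built from atoms. Its multiplicative weights are modeled on Eldan's stochastic localization [20].

**Lemma 3** *Let $n\le k$, and let $X_1,\dots,X_n$ be random vectors in $\{\pm e_j\}$. Assume that, given the past, $X_s\in\{e_j,-e_j\}$ has probability at most $2\varepsilon/N$ for each $j$. Put $\zeta_s=X_s-\mathbb E(X_s\mid X_1,\dots,X_{s-1})$. Let $\gamma_s$ be deterministic, with $\sum_s\gamma_s^2=1$ and $|\gamma_s|\le N^{-1/8}$.*

*For $L$ large enough there is a vector $b=b(X_1,\dots,X_n)$ such that*

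$$\|b\|_1\le1,\qquad\|b\|_\infty\le\frac\varepsilon N,\qquad\mathbb E\Big\|\mathbf D\Big(b-\lambda\sum_s\gamma_s\zeta_s\Big)\Big\|_{\mathbf D}=o(1),$$

*uniformly in $n$, the $\gamma_s$ and the law of the $X_s$.*

*Proof.* Start with $2K$ weights $u_j^\pm=1/(2K)$. Call a weight *active* while it is at most $\varepsilon/(2N)$, and *frozen* afterwards. At step $s$, multiply each active $u_j^\pm$ by

$$1\pm N\lambda\gamma_s(W\zeta_s)_j.$$

These factors are $1+O(N^{-1/8}\sqrt{\log L})=1+o(1)$. So each weight is a positive martingale bounded by $\varepsilon/N$. Let $m_s$ be the total weight after step $s$.

*The frozen weight is small.* Let $U=2Ku_j^\pm$ at any time. The conditional variances of its factors sum to at most $N\lambda^2$. A second-order expansion gives, for large $L$,

$$\mathbb EU^{1+\eta}\le\exp\Big((1+o(1))\frac{\eta(1+\eta)}2N\lambda^2\Big)\le L^{\eta(1-2\eta)}.$$

A frozen weight has $U>L^{1-\eta}$. Hence the total frozen weight has mean at most $L^{-\eta^2}$.

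*The total weight stays near one.* Before step $s$, let $a_j$ and $d_j$ be the sum and the difference of $u_j^+$ and $u_j^-$, counting frozen weights as zero. Define $\mu$ and $A$ from $a$ as in (22). Define $A'$ in the same way from the conditional law of the index of $X_s$. The conditional covariance of $\mathbf D\zeta_s$ is at most $A'/N$. We have

$$m_s-m_{s-1}=N\lambda\gamma_s\big(\langle\mathbf Dd,\mathbf D\zeta_s\rangle-\langle d,\zeta_s\rangle\big).$$

Cauchy–Schwarz gives $\|\mathbf Dd\|_2^2\le\mu\|A\|/N$, and $|\langle d,\zeta_s\rangle|\le2\varepsilon/N$. By (22) and $N\varepsilon\ge1$,

$$\mu\|A\|\,\|A'\|\le C(1+\mu^2)N\varepsilon.$$

The conditional variance of $m_s-m_{s-1}$ is thus at most $C\gamma_s^2(1+m_{s-1}^2)\,\varepsilon\log L$. Since $\mathbb Em_s^2$ is nondecreasing in $s$, summing gives

$$\mathbb E(m_n-1)^2\le C\varepsilon\log L\,\big(2+\mathbb E(m_n-1)^2\big).$$

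Hence $\mathbb E(m_n-1)^2\le C\varepsilon\log L$. At every step we then have $\mathbb E|\mu-1|\le2L^{-\eta^2}$ and, by (22),

$$\mathbb E\|A-I\|_F\le3\sqrt N\,L^{-\eta^2},\qquad\|A'\|_F\le2\sqrt N. \tag{23}$$

*The weights represent the martingale.* Put $b'=u^+-u^-$. At step $s$, the vector $\mathbf Db'$ increases by

$$\lambda\gamma_s\big(\mathbf D\zeta_s+(A-I)\mathbf D\zeta_s-N\mathbf D\,\mathrm{diag}(a)\zeta_s\big). \tag{24}$$

The last terms have total $\|\cdot\|_{\mathbf D}$ norm at most $2\varepsilon\lambda\sqrt k=o(1)$.

For the middle terms, put $\bar a_{s,j}=a_j+1/K$ and $F=\mathbf D\,\mathrm{diag}(\sqrt{N\bar a_{s,j}})$, so that $FF^T=A+I$. Define the martingale differences

$$\xi_s=F^T(A+I)^{-1}(A-I)\mathbf D\zeta_s.$$

Then $F\xi_s=(A-I)\mathbf D\zeta_s$. Because $(A-I)^2(A+I)^{-1}\preceq|A-I|$, (23) gives

$$\mathbb E\|\xi_s\|_2^2\le\frac1N\,\mathbb E\,\mathrm{tr}\big(|A-I|A'\big)\le6L^{-\eta^2}.$$

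Davis's inequality [21] states that real martingale differences satisfy $\mathbb E|\sum_s\Delta_s|\le C\,\mathbb E(\sum_s\Delta_s^2)^{1/2}$. Apply it in each coordinate, and then use Cauchy–Schwarz. The sum of the middle terms in (24) has expected $\|\cdot\|_{\mathbf D}$ norm at most

$$\lambda\sqrt N\sum_j\mathbb E\Big|\sum_s\gamma_s\sqrt{\bar a_{s,j}}\,\xi_{s,j}\Big|\le C\lambda\sqrt N\Big(\sum_j\mathbb E\max_s\bar a_{s,j}\Big)^{1/2}L^{-\eta^2/2}.$$

Each $U$ is a positive martingale that starts at $1$ and is bounded by $2L$. By Doob's maximal inequality, its maximum has mean at most $1+\log(2L)$. The last display is therefore $O(L^{-\eta^2/2}\log L)=o(1)$.

Finally, take $b=b'/\max(1,m_n)$. Then $\|b\|_1\le1$ and $\|b-b'\|_1\le|m_n-1|$. ∎

*Proof of Theorem 3.* Use the weights (10) with the present $\lambda$, so that $q_k\to Q((1-3\eta)x)$. For random coefficient vectors, write $U\approx V$ if $\mathbb E\|\mathbf D(U-V)\|_{\mathbf D}\to0$.

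In each case we construct vectors $X_s=\pm e_{J_s}$ and $b$ as in Lemma 3, and deterministic numbers $\beta_s>0$, such that

$$\sum_s\beta_sX_s\approx b,\qquad\sum_s\beta_s=q_k+o(1). \tag{25}$$

*Case (b).* Take the $X_s$ independent and uniform. Lemma 3 with $\gamma_s=k^{-1/2}$ gives (25) with $\beta_s=\lambda/\sqrt k$.

*Case (a).* The adversary draws each atom so that, on average, it cancels a weighted sum of the earlier fluctuations. Let $s_0=\lceil\sqrt N\rceil=o(k)$, and put $b_s=0$ for $s<s_0$. Given $b_{s-1}$, let $X_s=-\mathrm{sign}(b_{s-1}(j))e_j$ with probability $|b_{s-1}(j)|$. With the remaining probability, draw $X_s$ uniformly. Each index then has conditional probability at most $2\varepsilon/N$, and

$$X_s=\zeta_s-b_{s-1}.$$

For $s\ge s_0$, obtain $b_s$ from Lemma 3 with $n=s$ and $\gamma_r=\phi_r/\Phi_s=O(N^{-1/4})$. Uniformly in $s$,

$$b_s\approx\frac{\lambda}{\Phi_s}\sum_{r\le s}\phi_r\zeta_r. \tag{26}$$

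Define $\beta_k,\dots,\beta_1$ by the backward recursion

$$\beta_s=\lambda\phi_s\Big(\frac1{\Phi_k}+\sum_{r>\max(s,s_0)}\frac{\beta_r}{\Phi_{r-1}}\Big). \tag{27}$$

Multiplying by $\phi_s$ and summing gives $\sum_s\beta_s\phi_s=q_k+\sum_{r>s_0}\beta_rq_{r-1}$. Since $\phi_s=1+q_{s-1}$,

$$\sum_s\beta_s=q_k-\sum_{r\le s_0}\beta_rq_{r-1}=q_k+o(1),$$

where we used $q_{s_0}\to0$. Next multiply (27) by $\zeta_s$ and sum. By (26),

$$\sum_s\beta_s\zeta_s\approx b_k+\sum_{r>s_0}\beta_rb_{r-1}.$$

This is (25) with $b=b_k$.

*End of the proof.* Both selections are $p$-diffuse with $p=2k\varepsilon/N\to0$. Indeed, the bound $2\varepsilon/N$ remains valid when we condition on the past indices only.

By (25) there is a kernel vector

$$h=\sum_s\beta_sX_s-b-r,\qquad\mathbb E\|r\|_1\to0.$$

Each draw repeats an earlier index with probability at most $p$, so cancellations in the first sum have expected mass $o(1)$. Also $\|b_S\|_1\le k\varepsilon/N\to0$. Up to errors that vanish in probability,

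$$\|h_S\|_1\ge Q((1-3\eta)x),\qquad\|h_{S^c}\|_1\le1.$$

Letting $\eta\to0$ slowly enough along the sequence gives the lower bound $Q(x)/(1+Q(x))$ on $P_1$, with $p\to0$. Together with Theorem 2, this proves the result. ∎

## 6. CONCLUSION

Coherence alone controls Basis Pursuit up to sparsity of order $1/(M^2\log(eK/k))$, provided the support is $p$-diffuse for some fixed $p<1/2$. In the limit $p\to0$, $kM\to\infty$, the largest possible value of the null space constant $P_1$ of [4] is determined by (7). Every real perfectly incoherent union of a growing number of bases attains it. Adaptivity lowers the critical value of $kM^2\log(K/k)$ by exactly the factor $2\log2-1\approx0.386$.

Several questions remain. We have not found the best constant for fixed $p$. Theorem 3 concerns real dictionaries, and particular complex ones may have higher thresholds than those in (9). Our statement on $\ell^0$ uniqueness holds for almost all coefficients, and we have not treated noise or $\ell^\tau$ minimization for $0<\tau<1$.
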